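# The Last Iterate of Weighted AdaGrad with Unified Momentum: Steady Decay, Spikes and Non-Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaUSM combines a weighted AdaGrad learning rate with a momentum that interpolates between heavy ball and Nesterov's method. For weights $t^\alpha$, its known guarantee concerns a randomly drawn iterate. We ask what the weights do to the *last* iterate when gradients are exact. On a one-dimensional quadratic, the answer for almost every initial state is governed by one explicit index $\Gamma$. If $\Gamma>1/2$, convergent runs have loss asymptotic to an explicit multiple of $1/t$. If $-1<\Gamma<1/2$, they have loss spikes of height $t^{-2(1+\Gamma)/3+o(1)}$, separated by stretched-exponentially deep troughs. If $\Gamma<-1$, the iterates do not converge to the minimizer. With weights $a_t=t$ and small $\epsilon$, the heavy ball variant is in the last regime for every momentum factor above $1/3$, whereas the Nesterov variant is always in the first. The same thresholds hold locally for a class of coupled Hessians in every dimension.

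## I. Introduction

We study the AdaUSM algorithm of Shen *et al.* [1]. With coordinate-wise operations and $\bar a_t=\frac1t\sum_{i\le t}a_i$, its update is

$$
\begin{aligned}
&v_t=v_{t-1}+a_tg_t^2,\qquad V_t=v_t/\bar a_t,\qquad \eta_t=\eta/(\epsilon+\sqrt{V_t}),\\
&m_t=\mu m_{t-1}-\eta_tg_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).
\end{aligned}\tag{1}
$$

Uniform weights give the AdaGrad learning rate [2]. The interpolation factor $\lambda=0$ gives heavy ball momentum (AdaHB), and $\lambda=1$ gives Nesterov momentum (AdaNAG).

For $a_t=t^\alpha$, the main theorem of [1] bounds the gradient at a uniformly random iterate at rate $\mathcal O(\log T/\sqrt T)$. The exponent $\alpha$ and the factor $\lambda$ affect only the constants.

Growing weights nevertheless change the dynamics. AdaGrad's learning rate never increases. For $\alpha>0$, small gradients make $V_t$ shrink like $t^{-\alpha}$, so the learning rate rises until the iteration becomes unstable. The gradients then grow and push it back down. This suggests a question: *does the last iterate of AdaUSM survive this feedback, and if so, how fast does it converge?*

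We answer it on quadratics. The feedback loop turns out to be an oscillator which the weights damp and the lag of the momentum excites. We make three contributions.

- We compute the net damping $\Gamma$ in closed form and identify two sharp transitions, at $\Gamma=1/2$ and $\Gamma=-1$, with exact rates in both convergent regimes.
- We prove that for $\Gamma<-1$, AdaUSM almost never converges on a one-dimensional quadratic. This covers AdaHB with the hyperparameters used in [1].
- We extend the rates and the local stability thresholds to coupled Hessians in any dimension.

**Related Works.** The guarantees of [1] and [3] allow growing weights but concern a random iterate. With uniform weights, Xie *et al.* [4] proved linear convergence of AdaGrad-Norm, and Traoré and Pauwels [5] proved convergence of AdaGrad's iterates on smooth convex problems.

With exponential weights and a constant base rate, Adam has limit cycles on quadratics [6]. Its preconditioned sharpness hovers at the stability threshold [7], and its preconditioner can trigger loss spikes [8]. Recently, Fong and Yang [9] proved that this threshold is approached from either side, and Loh *et al.* [10] analyzed periodic orbits of RMSProp. These works concern a fixed memory length, for which the oscillation does not die out. To our knowledge, none determines the last-iterate behavior for polynomial weights.

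Several of our tools have precedents. Damian *et al.* [11] modeled self-stabilization of gradient descent by an oscillator with a conserved energy. Berthier [12] studied the slow variation of such oscillations by a perturbative expansion. The limiting learning rate in Theorem 2 is the stationary preconditioner derived heuristically by Cohen *et al.* [13]. The troughs between spikes are an instance of delayed loss of stability [14]. Averaging and the virial identity are classical, and we use them in a discrete form with error bounds.

## II. Preliminaries

**Notations.** Throughout, $f(x)=\frac12\langle x,Hx\rangle$ with $H\succ0$, and $g_t=Hx_t$. The *state* at time $t$ is $(x_t,m_{t-1},v_{t-1})$, and a *run* is the sequence that (1) generates from a state.

We take $0<\mu<1$ and $0\le\lambda\le1/(1-\mu)$. The endpoint $\lambda=1/(1-\mu)$ is the momentum-free method with $\eta$ replaced by $\eta/(1-\mu)$. Put

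$$
\gamma=\lambda\mu,\qquad \nu=1-\lambda(1-\mu),\qquad N=1-\mu+4\gamma,\qquad s_*=\frac{2(1+\mu)}{1+2\gamma}.
$$

With a frozen learning rate, (1) is stable exactly when the learning rate times the curvature is below $s_*$.

**Assumptions.** We assume (A1) and one of (A2a), (A2b).

- **(A1)** The weights are positive and non-decreasing, and $k_t:=a_t/\bar a_t=\alpha+1+O(1/t)$ for some $\alpha>0$.
- **(A2a)** $d=1$, $H=h$, $\epsilon>0$ and $\eta h>s_*\epsilon$. We set $\sigma=1$ and $\varphi=1-s_*\epsilon/(\eta h)$.
- **(A2b)** $\epsilon=0$, and there is $\sigma\in\{\pm1\}^d$ such that $\operatorname{diag}(\sigma\circ H\sigma)-H$ is positive semidefinite of rank $d-1$. We set $\varphi=1$.

Assumption (A1) holds when $a_t=t^\alpha$ for large $t$. The inequality in (A2a) says that the largest possible learning rate $\eta/\epsilon$ is unstable. Diagonal Hessians split into one-dimensional problems.

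The condition on $H$ in (A2b) holds whenever $H$ is irreducible and $\sigma_i\sigma_jH_{ij}\ge0$ for all $i,j$. Indeed, the matrix in question is then a connected graph Laplacian up to signs. Examples include all non-diagonal $2\times2$ Hessians, all irreducible tridiagonal Hessians, and all Hessians with positive entries.

## III. The Last Iterate of AdaUSM

### A. The Damping Index

Define

$$
\boxed{\ \Gamma=\alpha(1-\varphi\Theta),\qquad \Theta=\frac{2\mu(1+\mu)\bigl(1-\lambda(1-\mu)\bigr)}{(1-\mu+4\lambda\mu)^2}\ }\tag{2}
$$

and

$$
V^*=\Bigl(\frac{\varphi\eta}{s_*}\Bigr)^2(H\sigma)^2,\qquad C_*=\frac{\alpha}{\alpha+1}\Bigl(\frac{\varphi\eta}{s_*}\Bigr)^2\frac{\langle\sigma,H\sigma\rangle}{2}.
$$

At $V=V^*$, the preconditioned Hessian has a simple top eigenvalue $s_*$ with eigenvector $\sigma$. We say that a run

- *settles* if $x_t\to0$ and $V_t\to V^*$;
- is *steady* if $t\,f(x_t)\to C_*$;
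- is *spiking* if, as $T\to\infty$,

$$
\max_{T\le t\le2T}f(x_t)=T^{-\frac{2(1+\Gamma)}3+o(1)},\qquad \min_{T\le t\le 2T}f(x_t)=\exp\Bigl(-T^{\frac{1-2\Gamma}3+o(1)}\Bigr).
$$

### B. Convergence Results

**Theorem 1.** *Assume (A1) and (A2a), and fix a starting time. For Lebesgue-almost every starting state, the following hold.*

1. *If $\Gamma>1/2$ and $x_t\to0$, the run is steady.*
2. *If $-1<\Gamma<1/2$ and $x_t\to0$, the run is spiking.*
3. *If $\Gamma<-1$, then $\limsup_{t\to\infty}f(x_t)>0$.*

*Moreover, every run satisfies $\sum_{t\le T}f(x_t)=O(\log T)$.*

**Remark 1.** In case 3, only $O(\log T)$ of the first $T$ iterates exceed any fixed positive loss level. A guarantee for a random iterate therefore cannot detect the failure.

The usual initialization $m_0=v_0=0$ is a null set of states. It is covered once the first three weights are generic.

**Corollary 1.** *Assume (A2a). Let $m_0=v_0=0$ and $a_t=t^\alpha$ for $t\ge4$, with $\alpha>0$. Then the conclusions of Theorem 1 hold for almost every $(x_1,a_1,a_2,a_3)$ with $0<a_1<a_2<a_3<4^\alpha$.*

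The next theorem shows that cases 1 and 2 do occur, and that the thresholds persist for coupled coordinates.

**Theorem 2.** *Assume (A1), either (A2a) or (A2b), and $\Gamma\notin\{-1,1/2\}$.*

1. *Every settling run is steady, or else $-1<\Gamma<1/2$ and it is spiking.*
2. *If $\Gamma>-1$, then for every large $t_0$ there is a nonempty open set of states at time $t_0$ whose runs settle. These runs are steady if $\Gamma>1/2$ and spiking if $\Gamma<1/2$.*
3. *If $\Gamma<-1$, then for every large $t_0$ there is a nonempty open set of states, with $(x_{t_0},m_{t_0-1},V_{t_0-1})$ within $O(t_0^{-1/2})$ of $(0,0,V^*)$, whose runs leave a neighborhood of that point. The neighborhood does not depend on $t_0$.*

**Remark 2.** The following formal picture is not used in the proofs. In a time variable $\tau\propto\sqrt t$, the quantity $\xi=\log(tf(x_t)/C_*)$ approximately solves

$$
\xi''+\frac{2\Gamma e^\xi-1}{\tau}\,\xi'+e^\xi-1=0.
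$$

The averaged friction changes sign at $\Gamma=1/2$. Below that value the oscillation grows, and below $\Gamma=-1$ it outgrows the $1/t$ decay of the loss.

## IV. Relationships with AdaGrad, AdaHB and AdaNAG

### A. AdaGrad

With uniform weights, every one-dimensional run converges, whatever $\mu$ and $\lambda$ are (Lemma 4). With growing weights and no momentum, $\Theta=0$ and $\Gamma=\alpha$. Thus square-root weights separate spiking from steady decay. Case 3 of Theorem 1 requires both growing weights and momentum.

### B. AdaHB and AdaNAG

The table evaluates (2) on $f(x)=x^2/2$ at the settings of [1]: $\alpha=1$, $\mu=0.9$, $\eta=10^{-3}$ and $\epsilon=10^{-8}$.

| Method | $\Theta$ | $\Gamma$ | Case of Theorem 1 |
|---|---|---|---|
| AdaHB | $2\mu(1+\mu)/(1-\mu)^2$ | $\approx-341$ | 3 (non-convergent) |
| $\lambda=1/2$ | $\mu$ | $\approx0.1$ | 2 (spiking) |
| AdaNAG | $2\mu^2(1+\mu)/(1+3\mu)^2$ | $\approx0.775$ | 1 (steady) |

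For AdaHB with $\alpha=1$, case 3 applies whenever $\mu>1/3$ and $\epsilon$ is small enough. For AdaNAG we have $\Theta<1/4$, so case 1 applies for every $\mu$ once $\alpha\ge2/3$.

In general, $\Theta$ decreases in $\lambda$ and tends to $1/(4\lambda^2)$ as $\mu\to1$. Hence case 3 occurs for some choice of the other parameters if and only if $\lambda<1/2$.

## V. Conclusions

Polynomial weights drive AdaUSM to the edge of stability, where the index (2) decides between steady decay, spikes and non-convergence. The heavy ball and Nesterov variants share a random-iterate guarantee, yet they can lie at opposite ends of this classification.

Our results are for quadratics with exact gradients. We have not proved global convergence for $\Gamma>-1$, and for coupled Hessians the results are local. The boundary cases $\Gamma\in\{-1,1/2\}$ remain open.

## Appendix: Detailed Proof

Section A contains six lemmas. Lemmas 1–3 are local and give Theorem 2 in Section B. Lemmas 4–6 concern $d=1$ and give Theorem 1 in Section C.

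Constants may depend on the fixed parameters. We write $z_t=(x_t,m_{t-1})$ and $\Delta b_t=b_{t+1}-b_t$. By (A1),

$$
V_t=\rho_tV_{t-1}+k_tg_t^2,\qquad \rho_t=1-\frac{k_t-1}{t-1}=1-\frac\alpha t+O(t^{-2}),\tag{3}
$$

with $\rho_t\le1\le k_t$. Since $\prod\rho_t=0$, geometric decay of $z_t$ implies $V_t\to0$.

### A. Preliminary Lemmas

In one dimension, (1) reads $z_{t+1}=M(s_t)z_t$, where $s_t=\eta_th$ and

$$
M(s)=\begin{pmatrix}1-(1+\gamma)s&\mu\nu\\-s&\mu\end{pmatrix}.
$$

**Lemma 1.** *For $0<s<s_*$, the spectral radius of $M(s)$ is below one. For $s\ge s_*$, and for $s$ near $s_*$, there is one eigenvalue in $(-1,1)$ and another eigenvalue $-r(s)$. Here $r(s_*)=1$, $r'(s_*)>0$, and $r(s)>1$ for $s>s_*$.*

*Let $e(s)=(1,\theta(s))$ and $l(s)$ be right and left eigenvectors for $-r(s)$, with $l\cdot e=1$. Then*

$$
l(s_*)\cdot e'(s_*)=\Theta/s_*.
$$

*Proof.* The characteristic polynomial is

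$$
\chi(z)=(z-1)(z-\mu)+s\bigl((1+\gamma)z-\gamma\bigr).
$$

We have $\chi(1)=s$, $\chi(-1)=(1+2\gamma)(s_*-s)$ and $\chi(0)=\mu-\gamma s$. At $s_*$, the last value is $q:=(\mu-2\gamma)/(1+2\gamma)\in(-1,1)$, so the roots are $-1$ and $-q$. These facts give the stated locations of the roots.

Differentiating $\chi(-r)=0$ gives $r'(s_*)=(1+2\gamma)^2/N$. Since $\theta=s/(r+\mu)$, we get $\theta(s_*)=2/(1+2\gamma)$ and $\theta'(s_*)=-1/N$. Finally, $l(s_*)=\frac{1+2\gamma}{N}(1+\mu,-\mu\nu)$. Hence $l\cdot e'=\mu\nu(1+2\gamma)/N^2=\Theta/s_*$. ∎

We next introduce coordinates near $V^*$. Let $s(V)$ be the top eigenvalue of $\operatorname{diag}(\eta/(\epsilon+\sqrt V))H$, and let $u(V)$ be its eigenvector normalized by $\langle\sigma,u\rangle=d$. Define $y(V)$ by $s(\exp(y)V)=s_*$. Explicitly, $y=\log(V^*/V)$ under (A2a), and $y=2\log(s(V)/s_*)$ under (A2b).

In both settings, $u$ is invariant under scaling of $V$, and $\langle\nabla y(V),V\rangle=-1$. Also $s(V)=\hat s(y(V))$ for a smooth function $\hat s$ with $\hat s'(0)=\varphi s_*/2$. Put

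$$
Y(y)=2\log r(\hat s(y)),\qquad \omega=Y'(0)>0,\qquad B(V)=-(\alpha+1)\langle\nabla y(V),(Hu(V))^2\rangle.
$$

The function $B$ is homogeneous of degree $-1$, and $(\alpha+1)(H\sigma)^2=B(V^*)V^*$.

The transition matrix $\mathbf M(V)$ of $z_t$ is similar to a direct sum of matrices $M(s_j)$, one for each preconditioned eigenvalue. It therefore has a simple eigenvalue $-r(s(V))$ near $-1$, and its other eigenvalues lie inside the unit disk. Let $\mathbf e(V)=(u,\theta(s(V))u)$ and $\mathbf l(V)$ be the corresponding right and left eigenvectors, with $\mathbf l\cdot\mathbf e=1$. Define

$$
\begin{aligned}
&c_t=\mathbf l(V_{t-1})\cdot z_t,&&\zeta_t=z_t-c_t\mathbf e(V_{t-1}),&&y_t=y(V_{t-1}),\\
&w_t=B(V_{t-1})c_t^2,&&F_t=\alpha/t-w_t,&&n_t=w_t+1/t.
\end{aligned}
$$

In the next lemma, $o(1)$ tends to zero uniformly with $n_t+\|V_{t-1}-V^*\|$.

**Lemma 2.** *There is a constant $K$ with the following property. Call a state* aligned *if $c_t\ne0$ and $\|\zeta_t\|\le Kn_t|c_t|$. If the state is aligned and $n_t+\|V_{t-1}-V^*\|$ is small, then the next state is aligned, and*

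$$
V_t-V_{t-1}=-\frac\alpha tV_{t-1}+(\alpha+1)c_t^2\bigl(Hu(V_{t-1})\bigr)^2+O(n_t^2),\tag{4}
$$

$$
\Delta y_t=F_t+O(n_t^2),\qquad \Delta\log w_t=Y(y_{t+1})+\frac\Gamma\alpha F_t+o(n_t).\tag{5}
$$

*Every settling run is eventually aligned.*

*Proof.* Choose a norm in which $\mathbf M(V)(I-\mathbf e\mathbf l^\top)$ has norm at most $q_1<1$ near $V^*$. Then

$$
\begin{aligned}
\|\zeta_{t+1}\|&\le q_1\|\zeta_t\|+C\|V_t-V_{t-1}\|\,|c_t|,\\
c_{t+1}&=-r(s(V_t))\bigl[c_t+(\mathbf l(V_t)-\mathbf l(V_{t-1}))\cdot z_t\bigr].
\end{aligned}\tag{6}
$$

Suppose $\varrho_t:=\|\zeta_t\|/|c_t|\le1$. Then $V_t-V_{t-1}=O(n_t)$ and $n_{t+1}/n_t=1+o(1)$. Consequently $\varrho_{t+1}\le1$, and

$$
\varrho_{t+1}/n_{t+1}\le q_2\,\varrho_t/n_t+C_1
$$

for some $q_2<1$. Taking $K=2C_1/(1-q_2)$ makes alignment persist.

On a settling run we have $z_t\to0$. If $\|\zeta_t\|\ge|c_t|$ for all large $t$, then (6) gives geometric decay, contradicting $V_t\to V^*$. So $\varrho_t<1$ at some late time, and the recursion for $\varrho_t/n_t$ gives eventual alignment.

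For an aligned state, $x_t=c_t(u(V_{t-1})+O(n_t))$. Substituting in (3) gives (4), and pairing (4) with $\nabla y$ gives the first part of (5).

Equation (4) also gives $V_t-V_{t-1}=-F_tV^*+o(n_t)$. To leading order the increment is therefore a scaling, which leaves $u$ fixed and changes $s$ by $\varphi s_*F_t/2$. Differentiating $\mathbf l\cdot\mathbf e=1$ and applying Lemma 1, we obtain

$$
\bigl(\mathbf l(V_t)-\mathbf l(V_{t-1})\bigr)\cdot z_t/c_t=-\tfrac12\varphi\Theta F_t+o(n_t).
$$

By homogeneity, $\log B(V_t)-\log B(V_{t-1})=F_t+o(n_t)$. Inserting both estimates into (6) proves the second part of (5). ∎

Let $G(y)=\int_0^yY$ and $\xi_t=\log(tw_t/\alpha)$. Define

$$
\begin{aligned}
&U_t=\frac\alpha t(e^{\xi_t}-1-\xi_t),\qquad Z_t=\frac\alpha t(\xi_te^{\xi_t}-e^{\xi_t}+1),\\
&\mathcal H_t=G(y_t)+U_t,\qquad E_t=t\mathcal H_t,\qquad S_t=\mathcal H_t+1/t.
\end{aligned}
$$

The bounds $e^\xi,|\xi|\le2+2(e^\xi-1-\xi)$ give

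$$
y_t^2+n_t+|\xi_t|/t=O(S_t),\qquad 0\le Z_t\le Cn_t\log(2+E_t).\tag{7}
$$

From now on, $o(1)$ in a local estimate tends to zero uniformly with $\delta_t:=S_t+\|V_{t-1}-V^*\|$. Write $b_t\equiv b_t'$ if

$$
b_t-b_t'=\Delta P_t+o(n_tS_t),
$$

where $P_t$ is a fixed linear combination of $Y(y_t)^3$, $Y(y_t)F_t$, $Y(y_t)/t$ and $Y(y_t)\xi_t/t$. By (7), $P_t=O(S_t^{3/2})$.

**Lemma 3.** *Suppose the states are aligned and $\delta_t$ is small for $t_1\le t\le t_2$. With sums taken over $t_1\le t<t_2$, we have $\sum n_t=O(1+\log(t_2/t_1))$,*

$$
F_t^2\equiv\frac{2\alpha G(y_t)}t,\qquad \frac{3G(y_t)}t\equiv\frac{\mathcal H_t+Z_t}t,\tag{8}
$$

*and*

$$
\log\frac{1+E_{t_2}}{1+E_{t_1}}=\frac{1-2\Gamma}3\sum\frac{\mathcal H_t+Z_t}{1+E_t}+o(1)\Bigl(1+\log\frac{t_2}{t_1}\Bigr).\tag{9}
$$

*The $o(1)$ in (9) tends to zero with $\max_{t_1\le t\le t_2}\delta_t$.*

*Proof.* The first claim follows by summing $n_t=(\alpha+1)/t-\Delta y_t+O(n_t^2)$.

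Drop the index $t$, and write $Y=Y(y_t)$ and $G=G(y_t)$. By (5) and (7),

$$
\Delta Y=\omega F+o(n),\qquad \Delta\xi=Y+\Bigl(\omega+\frac\Gamma\alpha\Bigr)F+\frac1t+o(n),\qquad \Delta F=-wY+O(nS).
$$

Hence, up to errors $o(nS)$,

$$
\begin{aligned}
\Delta(YF)&=\omega F^2-wY^2,&\Delta(Y^3)&=3\omega Y^2(\alpha/t-w),\\
\Delta(Y/t)&=\omega F/t,&\Delta(Y\xi/t)&=(\omega F\xi+Y^2)/t.
\end{aligned}
$$

The first three identities give $\omega F^2\equiv wY^2\equiv\alpha Y^2/t$ and $F/t\equiv0$. Since $Y^2=2\omega G+o(S)$ and $-F\xi=U+Z$, the fourth gives $2G/t\equiv(U+Z)/t$. This proves (8).

Taylor expansion gives, again up to $o(nS)$,

$$
\Delta G=YF+\tfrac\omega2F^2,\qquad \Delta U=-F\Delta\xi+\tfrac12wY^2-U/t.
$$

Adding these and using the relations just proved,

$$
\begin{aligned}
\Delta\mathcal H&\equiv-\Bigl(\frac\omega2+\frac\Gamma\alpha\Bigr)F^2-\frac Ft+\frac12wY^2-\frac Ut\\
&\equiv-\frac{2\Gamma G+U}t\equiv-\frac{\mathcal H}t+\frac{1-2\Gamma}{3t}(\mathcal H+Z).
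\end{aligned}
$$

Let $P_t$ be the correction in this last relation, and set $\tilde E_t=t(\mathcal H_t-P_t)$. Since $tS=1+E$, we have $1+\tilde E=(1+E)(1+O(\sqrt S))$ and

$$
\Delta\tilde E=\tfrac{1-2\Gamma}3(\mathcal H+Z)+o\bigl(n(1+E)\bigr).
$$

By (7), the right side is $O(n(1+E))$. Therefore

$$
\Delta\log(1+\tilde E)=\frac{1-2\Gamma}3\,\frac{\mathcal H+Z}{1+E}+o(n).
$$

Summing proves (9). ∎

The remaining lemmas assume (A2a). A *stay* in a set is a maximal time interval during which $V_t$ belongs to it.

**Lemma 4.** *On every run, $V_t$ is bounded and $\sum_{t\le T}g_t^2=O(\log T)$. For uniform weights, $\sum_tg_t^2<\infty$.*

*Proof.* Since $V_t\ge g_t^2$, we have $|\eta_tg_t|\le\eta$. So $m_t$ and $\Delta x_t$ are bounded.

Put $\tilde x_t=x_t+\frac{\mu\nu}{1-\mu}m_{t-1}$, so that $\Delta\tilde x_t=-s_tx_t/(1-\mu)$. By convexity, $m_t^2\le\mu m_{t-1}^2+s_t^2x_t^2/(1-\mu)$. Thus $L_t=\tilde x_t^2+m_{t-1}^2$ satisfies

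$$
\Delta L_t\le-2s_tx_t^2-(1-\mu)m_{t-1}^2+Cs_t|x_tm_{t-1}|+Cs_t^2x_t^2\le-s_tx_t^2
$$

whenever $V_t$ exceeds a sufficiently large constant $K_0$.

Just before a stay in $\{V>K_0\}$ we have $g^2\le K_0$. So $L$ is uniformly bounded at the start of such stays. During a stay,

$$
\sqrt{V_t}-\sqrt{V_{t-1}}\le k_tg_t^2/\sqrt{V_t}\le Cs_tx_t^2,
$$

and the sum of the right side is uniformly bounded. Hence $V_t$ is bounded.

Summing (3) now gives $\sum_{t\le T}g_t^2\le C+C\sum_{t\le T}(1-\rho_t)$. This proves both claims, since uniform weights have $\rho_t=1$. ∎

**Lemma 5.** *If $x_t\to0$, then either the run settles or $(z_t,V_t)\to(0,0)$.*

*Proof.* We have $z_t\to0$. Lemma 4 then gives $\Delta V_t\to0$ and $\Delta s_t\to0$. Fix a small $\delta>0$.

During a stay in $\{V\ge V^*+\delta\}$, the values $s_t$ lie in a compact subset of $(0,s_*)$. The Lyapunov matrix $\sum_{j\ge0}(M(s)^\top)^jM(s)^j$ is uniformly continuous there. So at late times $z_t$ decays geometrically during the stay, with uniform constants.

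Such a stay is finite, since otherwise $V_t\to0$. The total upward movement of $V$ during a late stay is $o(1)$. Hence $\limsup V_t\le V^*$.

Eventually, therefore, $M(s_t)$ has a dominant eigenvalue $-r(s_t)$ with $r(s_t)\ge1-o(1)$, and a second eigenvalue of modulus at most some $q_1<1$. Consecutive eigenbases differ by $o(1)$. In the eigen-coordinates $(c,\zeta)$, the cone $|\zeta|<|c|$ is thus forward invariant at late times.

If the run never enters this cone at a late time, then $z_t$ decays geometrically and $V_t\to0$.

Otherwise, $|c_{t+1}|\ge(r(s_t)-o(1))|c_t|$ and $|x_t|\le C|c_t|$. During a stay in $\{V\le V^*-\delta\}$, the quantity $|c_t|$ grows geometrically, so the stay is finite. The total upward movement of $V$ is at most a constant times the last value of $c_t^2$, which is $o(1)$. Since the stay ends, $V$ cannot have fallen below $V^*-\delta-o(1)$ during it. Hence $V_t\to V^*$. ∎

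**Lemma 6.** *At any starting time, the following sets of states are null:*

1. *those whose runs satisfy $(z_t,V_t)\to(0,0)$;*
2. *if $\Gamma<1/2$, those whose runs settle with $E_t\to0$.*

*Proof.* One step of (1) is a shear in $v$ followed by $M(s_t)$. Its Jacobian determinant is $\mu-\gamma s_t$, which is nonzero almost everywhere. Preimages of null sets are therefore null, and it suffices to work at each large time $T$.

*Part 1.* Put $R_t=\sqrt{V_t}$ and $s_\infty=\eta h/\epsilon>s_*$. Consider two runs with $|z_t|,R_{t-1}\le\delta$ for all $t\ge T$, and mark their differences by hats. Since $R_t$ is the Euclidean norm of $(\sqrt{\rho_t}R_{t-1},\sqrt{k_t}hx_t)$,

$$
|\hat R_t|\le|\hat R_{t-1}|+C|\hat z_t|,\qquad \hat z_{t+1}=M(s_\infty)\hat z_t+O(\delta)(|\hat z_t|+|\hat R_t|).
$$

Use eigen-coordinates $(c,\zeta)$ for $M(s_\infty)$. Choose $\kappa>0$ small compared with $r(s_\infty)-1$, and then $\delta$ small compared with $\kappa$. The cone

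$$
|\hat c|>\max\{|\hat\zeta|,\kappa|\hat R|\}
$$

is invariant, and $|\hat c|$ grows geometrically inside it. Both runs are bounded, so their difference is never in this cone. The states in question thus lie in a Lipschitz graph over $(\zeta,R)$, which is null.

*Part 2.* Write $z=c(e(y)+\varrho\,\tilde e(y))$, where $\tilde e$ is a smooth second eigenvector and $\varrho$ is now signed. For each sign of $c$, the variables $(\xi,y,\varrho)$ are smooth coordinates. By Lemma 2, the runs in question eventually stay in the boxes

$$
\mathcal B_t=\{|\xi|\le1,\ |y|\le t^{-1/2},\ |\varrho|\le K'/t\}
$$

for a fixed $K'$. With $w=\alpha e^\xi/t$, one step is exactly

$$
\begin{aligned}
y'-y&=D:=-\log\Bigl(\rho_t+\tfrac{k_t}{\alpha+1}w\bigl(1+\varrho\,\tilde e_1(y)\bigr)^2\Bigr),\\
\xi'&=\xi+\log(1+1/t)+Y(y')+D+2\log(1+DQ_1),\\
\varrho'&=Q_0(y')\,\frac{\varrho+DQ_2}{1+DQ_1}.
\end{aligned}
$$

Here $Q_0$ is the ratio of the two eigenvalues, so $Q_0(0)=q$. The smooth functions $Q_1,Q_2$ of $(y,y',\varrho)$ describe the change of eigenbasis. Lemma 1 gives $2Q_1(0,0,0)=-\varphi\Theta$. Differentiating on $\mathcal B_t$ yields

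$$
\begin{aligned}
d\xi'-Y'(y')\,dy'&=\bigl(1-\tfrac\Gamma\alpha w+o(t^{-1})\bigr)d\xi+O(t^{-1})\,dy+O(t^{-1})\,d\varrho,\\
dy'&=O(t^{-1})\,d\xi+\bigl(1+O(t^{-2})\bigr)dy+O(t^{-1})\,d\varrho,\\
d\varrho'&=O(t^{-1})\,d\xi+O(t^{-1})\,dy+(q+o(1))\,d\varrho.
\end{aligned}\tag{10}
$$

Use the norm $\|(a,b)\|=|a|+K_1|b|$, where $1-\omega/K_1>|q|$. For large $K_2$ and $T$, (10) shows that the cones

$$
|d\varrho|\le(K_2/t)\,\|(d\xi,dy)\|
$$

are invariant. Inside them, $\|(d\xi',dy')\|\ge(1-\omega/K_1-o(1))\|(d\xi,dy)\|$. The boxes are convex, so both statements also hold for differences of points.

Fix $\varrho_T$. Let $X$ be the set of $(\xi_T,y_T)$ whose runs stay in $\mathcal B_t$ for all $t\ge T$ and satisfy $\xi_t\to0$. The cone property makes the map $\Psi_t:(\xi_T,y_T)\mapsto(\xi_t,y_t)$ injective on $X$. At every point of $X$, (10) and $w_i\sim\alpha/i$ give

$$
\det\Psi_t'=\prod_{i=T}^{t-1}\Bigl(1-\frac\Gamma i+o(i^{-1})\Bigr)=t^{-\Gamma+o(1)}.
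$$

The image has area at most $4t^{-1/2}$, so $\int_Xt^{1/2}|\det\Psi_t'|\le4$. Since $\Gamma<1/2$, the integrand tends to infinity pointwise. Fatou's lemma shows that $X$ has zero area, and Fubini's theorem finishes the proof. ∎

### B. Proof of Theorem 2

*Part 1.* A settling run is eventually aligned. By (5), $\Delta\xi_t\to0$, so $\xi_t=o(t)$ and $\delta_t\to0$. Also $f(x_t)\sim C_*w_t/\alpha$. In particular, $E_t\to0$ implies that the run is steady.

Fix $b>0$. On a late interval where $E_t\ge b$, the sum in (9) is at least $\frac b{1+b}\log(t_2/t_1)$. It dominates the error up to an additive $o(1)$. A single step changes $\log(1+E_t)$ by $o(1)$.

If $\Gamma>1/2$, then $E_t$ can neither remain above $b$ forever nor climb from $b$ to $2b$ at a late time. Thus $E_t\to0$.

Now let $\Gamma<1/2$, and suppose $E_t\not\to0$. For some $b>0$ we have $E_t\ge2b$ at arbitrarily late times. From such a time on, (9) keeps $E_t$ above $b$ and forces $E_t\to\infty$. By (7), $Z_t/(1+E_t)=o(n_t)$, so (9) gives

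$$
E_t=t^{\frac{1-2\Gamma}3+o(1)},\qquad \mathcal H_t=t^{-\frac{2(1+\Gamma)}3+o(1)}.\tag{11}
$$

Since $\mathcal H_t\to0$, this is impossible for $\Gamma<-1$.

It remains to deduce spiking when $-1<\Gamma<1/2$. On $[T,2T]$, Lemma 3 gives $S_t\asymp\mathcal H_t\asymp\mathcal H_T$ and $\sum n_t=O(1)$. By (7), $\sum Z_t/t=o(\mathcal H_T)$. Summing (8) over this interval gives

$$
\sum F_t^2=\frac{2\alpha}3\sum\frac{\mathcal H_t}t+o(\mathcal H_T),\qquad \sum\frac{U_t}t=\frac23\sum\frac{\mathcal H_t}t+o(\mathcal H_T).
$$

Both sums are of order $\mathcal H_T$. Since $\sum F_t^2\le C\max n_t$ and $T\mathcal H_T\to\infty$, the first identity and (7) give $\max w_t\asymp\mathcal H_T$. Since $U_t\le w_t-\alpha\xi_t/t$ and $\sum w_t/t=O(1/T)$, the second identity and (7) give $\max(-\xi_t)\asymp E_T$. With (11), these are the two spiking estimates.

*Part 2.* Start in the set defined by

$$
\|\zeta_{t_0}\|<Kn_{t_0}|c_{t_0}|,\qquad \|V_{t_0-1}-V^*\|<t_0^{-1/2},\qquad 1<E_{t_0}<2.\tag{12}
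$$

This set is open and nonempty. We first estimate the run for as long as $\delta_t$ stays below a small fixed constant.

Since $\Gamma>-1$, we have $(1-2\Gamma)/3<1$. By (7), the contribution of $Z_t$ to (9) is an arbitrarily small multiple of $\sum n_t$ when $E_t$ exceeds a large constant. Apply (9) from the last time $E_t$ was below that constant. For some $\kappa>0$, this gives $1+E_t\le C(t/t_0)^{1-\kappa}$. Hence

$$
S_t\le Ct_0^{-1}(t_0/t)^\kappa,\qquad \sum n_t^2\le C\sum n_tS_t\le C/t_0,\tag{13}
$$

where the last sum is bounded over dyadic intervals. Under (A2a), we also have $|V_{t-1}-V^*|=O(\sqrt{S_t})$.

Under (A2b), we must also control the direction of $V$. Put $p=\sqrt V$ and

$$
J(V)=\log s(V)+\log\textstyle\sum_kp_k.
$$

This function is invariant under scaling. Regard it as a function of $\log V$. Its first term is convex, because

$$
s(V)=\eta\max_{\|a\|=1}\textstyle\sum_k(H^{1/2}a)_k^2/p_k.
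$$

Its second term has a positive definite Hessian transverse to the scaling direction. Its gradient is $(\bar\pi-\pi)/2$, where

$$
\pi_k=\frac{p_ku_k^2}{\sum_jp_ju_j^2},\qquad \bar\pi_k=\frac{p_k}{\sum_jp_j},
$$

and this gradient vanishes at $V^*$. Thus $X_t:=J(V_{t-1})-J(V^*)$ satisfies

$$
X_t\asymp\|\pi-\bar\pi\|^2,\qquad \|V_{t-1}-V^*\|^2\asymp X_t+y_t^2.
$$

Since $Hu=(s/\eta)\,p\circ u$, (4) shows that the increment of $\log V_k$ is $-\alpha/t+b_t\pi_k/\bar\pi_k+O(n_t^2)$, with $b_t\asymp w_t$ independent of $k$. Therefore

$$
\Delta X_t=-\frac{b_t}2\sum_k\frac{(\pi_k-\bar\pi_k)^2}{\bar\pi_k}+O(n_t^2)\le-C^{-1}w_tX_t+Cn_t^2.\tag{14}
$$

In both settings, these estimates give $\delta_t=O(t_0^{-1/2})$. For large $t_0$, induction shows that they hold for all $t\ge t_0$.

By (13), $S_t\to0$. By (5), $\sum w_t=\infty$, so (14) gives $X_t\to0$. The run therefore settles. If $\Gamma>1/2$, it is steady by Part 1. If $\Gamma<1/2$, then $E_{t_0}>1$ and (9) force $E_t\to\infty$, so it is spiking.

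*Part 3.* Start in (12), and suppose $(z_t,V_{t-1})$ stays in a sufficiently small fixed neighborhood of $(0,V^*)$. Then $|\Delta\xi_t|$ is uniformly small. Hence so are $|\xi_t|/t$ and $\delta_t$.

Equation (9) gives $E_t\to\infty$. Since $(1-2\Gamma)/3>1$, it then gives $E_t\ge t^{1+\kappa}$ for some $\kappa>0$ and all large $t$. This contradicts the boundedness of $S_t$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The last assertion is Lemma 4. By Lemma 5 and Lemma 6(1), almost every run with $x_t\to0$ settles. For $\Gamma>1/2$, it is steady by Theorem 2.

For $\Gamma<1/2$, Lemma 6(2) excludes $E_t\to0$ outside another null set. The proof of Theorem 2(1) shows that the remaining settling runs are spiking if $\Gamma>-1$, and that there are none if $\Gamma<-1$. ∎

*Proof of Corollary 1.* Fix $A_3=a_1+a_2+a_3$, which fixes the dynamics from time 4 onward. Put $A_2=a_1+a_2$ and $b=a_1/A_2$. By Theorem 1 and Fubini's theorem, it suffices to show that the map $(x_1,b,A_2)\mapsto(z_4,v_3)$ has nonzero Jacobian almost everywhere.

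The gradients $g_1,g_2$ depend only on $x_1$, and $g_3$ depends only on $(x_1,V_2)$. Moreover,

$$
V_2=2\bigl(bg_1^2+(1-b)g_2^2\bigr),\qquad v_3=\tfrac12A_2V_2+(A_3-A_2)g_3^2.
$$

So the map $(x_1,b,A_2)\mapsto(x_1,V_2,v_3)$ has determinant $(g_1^2-g_2^2)(V_2-2g_3^2)$.

Next, $s_2$ has nonzero derivative in $V_2$. The map $(x_1,s_2)\mapsto z_3=M(s_2)z_2$ has determinant $-x_2(1+dm_1/dx_1)$.

Both determinants are real analytic on each of the regions $\pm x_1>0$. They are nonzero for large $|x_1|$, where $|x_1|>|x_2|>|x_3|>0$ and $dm_1/dx_1\to0$. Hence they are nonzero almost everywhere.

Finally, $z_4=M(s_3)z_3$, and $M(s_3)$ is invertible for all but at most one value of $v_3$. ∎
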